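# Paying for every look: sharp simultaneous intervals for races with Lipschitz plug-in scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding races, and the jackknife Bernstein races of Loh and Nowozin, update a confidence interval for the expected score after each of $N$ samples, and pay $\log N$ for a union bound. For sample means, order $\log\log N$ suffices. We determine how much can be saved for nonlinear scores. Consider plug-in scores on $K=\lfloor N^\kappa\rfloor$ classes that are 1-Lipschitz in total variation, and intervals that must cover the expected score at all sample sizes $N/2\le n\le N$ with fixed confidence. As $N\to\infty$, the smallest radius attainable for the worst-case score is $\sqrt{(\gamma+o(1))\log N/(2n)}$. The exponent $\gamma$ equals $\kappa/2$ for $\kappa<1/2$ and jumps to $1/2$ for $\kappa>1/2$. For concave scores it is positive and piecewise linear, with breakpoints at $\kappa=4/7$, $2/3$ and $1$. The lower bound applies to every interval procedure.

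**Keywords:** racing algorithms, confidence sequences, bounded differences, jackknife, minimax lower bounds

## 1 Introduction

When data are plentiful and computation is scarce, it is natural to score competing models on a growing sample and to discard each one as soon as it is clearly inferior. The racing algorithm of Maron and Moore [10] formalizes this idea, and Domingos and Hulten [4] carried it over to decision tree induction. A race inspects its confidence intervals after every observation, so they must hold simultaneously.

Loh and Nowozin [8] extended Bernstein races to nonlinear statistics. They build an interval for the expectation of the statistic from the jackknife estimate of its variance. With $M$ arms and $N$ samples, they run each interval at level $\delta/(MN)$. Maurer and Pontil [11] later obtained sharper fixed-sample intervals for statistics with weak interactions. Neither paper addresses the factor $N$, which contributes $\log N$ to the squared width. The cost of repeated inspection remains a concern in online tree learning [1].

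For sample means, this cost can be reduced to order $\log\log N$ [13], [6], and no further [2]. The closest work on nonlinear statistics is that of Manole and Ramdas [9], who obtain confidence sequences with an iterated logarithm for convex functionals. Their intervals target the population value and include an allowance for bias, and their upper law of the iterated logarithm assumes that the bias is negligible. These results suggest that the intervals of [8], which are centered exactly, might also need only an iterated logarithm.

In this paper, we show that this is false, and we find the exact cost. For Lipschitz plug-in scores on $N^\kappa$ classes, the last $N/2$ steps of a race are worth $N^{\gamma+o(1)}$ separate looks in the worst case. We compute $\gamma$ for general scores when $\kappa\ne1/2$, and for concave scores for all $\kappa>0$. Since $0<\gamma\le1/2$, the $\log N$ term can always be reduced by a factor of asymptotically at least two, but in the worst case only by a constant factor. We know of no earlier lower bound for this problem beyond iterated-logarithm order.

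A single logarithm is known to appear when the summands of an average may change with the sample size [7]. A plug-in score is never told the sample size. Our construction lets it read the sample size from the empirical distribution, and our upper bound shows that no Lipschitz or concave score can exploit this more effectively.

The results concern simultaneous coverage of expected scores, which is the guarantee used in [8]. They are not lower bounds for best-arm identification, since a race may also choose to look less often.

## 2 Preliminaries

We consider a single arm, since the union bound over arms is unaffected. Let $X_1,X_2,\ldots$ be i.i.d. with distribution $q$ in the simplex $\Delta_K$, and let $\hat q_n$ be the empirical distribution of the first $n$ observations.

**Definition 1.** *A **score** is a function $f:\Delta_K\to\mathbb R$ such that $|f(p)-f(p')|\le\frac12\|p-p'\|_1$ for all $p,p'$.*

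Write $Z_n:=f(\hat q_n)$, $\mu_n:=\mathbb E[Z_n]$ and $D_n:=Z_n-\mu_n$. Changing one observation changes $Z_n$ by at most $1/n$, so McDiarmid's inequality [12] gives
$$\mathbb P\left(|D_n|>\sqrt{\frac{\log(2/\alpha)}{2n}}\right)\le\alpha .\tag{1}$$
To leading order, the intervals of [8] replace the worst-case variance $1/(4n)$ by the jackknife estimate
$$V_n^J:=\frac{n-1}{n}\sum_{i=1}^n\big(Z_{(i)}-\overline Z\big)^2,$$
where $Z_{(i)}$ is the statistic computed without $X_i$, and $\overline Z$ is the average of the $Z_{(i)}$.

*Example 1 (Means).* If $g\in[0,1]^K$, then $f(p)=\langle g,p\rangle$ is a score.

*Example 2 (Minimum empirical risk).* A minimum $f(p)=\min_g\langle g,p\rangle$ over loss vectors, each with range of length at most one, is a concave score. This covers the misclassification impurity and half the Gini impurity.

*Example 3 (Discrete entropy).* The entropy $-\sum_kp_k\log p_k$ is concave but not Lipschitz. We treat it separately.

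Throughout, $\kappa>0$ and $\delta\in(0,1)$ are fixed, $N\to\infty$, and
$$K:=\lfloor N^\kappa\rfloor,\qquad \mathcal W:=\{n\in\mathbb N:N/2\le n\le N\}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. All such bounds are uniform in $f$, in $q$, and in class and time indices.

## 3 Results

We treat two families. For the family of **all scores**, we assume $\kappa\neq1/2$ and set
$$\gamma:=\begin{cases}\kappa/2,&\kappa<1/2,\\ 1/2,&\kappa>1/2.\end{cases}$$
For the family of **concave scores**, we set
$$\gamma:=\begin{cases}\kappa/4,&\kappa\le4/7,\\ 2\kappa-1,&4/7\le\kappa\le2/3,\\ \kappa/2,&2/3\le\kappa\le1,\\ 1/2,&\kappa\ge1.\end{cases}$$
The theorems and corollaries below hold for either family, with its own $\gamma$. Our main result is the lower bound.

**Theorem 1.** *Let $0<\beta<\gamma$. For all large $N$, there are a score $f$ in the family, a set of times $\mathcal T\subseteq\mathcal W$, and a finite set $\mathcal Q\subseteq\Delta_K$ with the following properties.*

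*(a) Uniformly over all procedures that compute intervals $(I_n)_{n\in\mathcal T}$ from $X_1,\ldots,X_N$,*
$$\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}\mathbb P_q\left(\mu_n\in I_n\text{ and }\operatorname{radius}(I_n)\le\sqrt{\frac{\beta\log N}{2n}}\text{ for all }n\in\mathcal T\right)=o(1).$$

*(b) For all $q\in\mathcal Q$ and $n\in\mathcal T$, we have $4nV_n^J=1+O(1/\log N)$ w.o.p.*

*Remark 1.* The procedure may know $f$ and $\mathcal Q$, randomize, look ahead in the data, and center its intervals anywhere. By (b), the jackknife radius $\sqrt{2V_n^J\log(2/\alpha)}$ agrees asymptotically with the valid radius (1) at every time in $\mathcal T$. The failure is therefore caused by repeated inspection, and not by poor variance estimation. Our concave scores have the form of Example 2, so the obstruction already occurs for extrema of bounded empirical processes.

The matching upper bound controls the oscillation of the centered score.

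**Theorem 2.** *Let $\beta>\gamma$. There is $c>0$ such that the following holds for all large $N$. For every $f$ in the family and every $q\in\Delta_K$, there is a deterministic partition of $\mathcal W$ into at most $N^\beta$ intervals such that, w.o.p.,*
$$|D_n-D_m|\le N^{-1/2-c}\quad\text{whenever $m$ and $n$ lie in the same interval.}$$

Suppose that constants $r_n$ satisfy $\mathbb P(|D_n|>r_n)\le\delta N^{-\beta}$ for each $n\in\mathcal W$. Choose the time with the smallest $r_n$ in each interval of the partition. A union bound over these times gives
$$\mathbb P\big(|D_n|\le r_n+N^{-1/2-c}\text{ for all }n\in\mathcal W\big)\ge1-\delta-o(1).\tag{2}$$
The user need not know the partition. Combining (1), (2) with $\delta/2$ in place of $\delta$, and Theorem 1 gives the exact cost.

**Corollary 1.** *Let $t_N$ be the infimum of all $t$ such that every score in the family admits intervals of radius $\sqrt{t/(2n)}$ that cover $(\mu_n)_{n\in\mathcal W}$ simultaneously, with probability at least $1-\delta$ under every $q$. Then $t_N/\log N\to\gamma$.*

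*Remark 2.* For general scores, the cost is not monotone in the sample size. Since $t_N\sim(\gamma/\kappa)\log K$, it rises to about $\log K$ as $N$ approaches $K^2$ on the logarithmic scale, and then drops to $\frac12\log K$.

The saving also applies to variance-adaptive intervals.

**Assumption 1 (Fixed-sample Bernstein bound).** *For each $n\in\mathcal W$, there are a constant $v_n$, a function $r_n(\cdot,\cdot)$ and a statistic $\widetilde V_n$ such that $\mathbb P(|D_n|>r_n(v,\alpha))\le\alpha$ for all constants $v\ge v_n$ and $\alpha\in(0,1)$, and $\mathbb P(\widetilde V_n<v_n)\le\delta/N$.*

This follows from Assumptions 1 and 2 of [8], with $\widetilde V_n$ their inflated jackknife estimate. Applying (2) with $r_n=\inf_{v\ge v_n}r_n(v,\delta N^{-\beta})$ yields the following.

**Corollary 2.** *Let $\beta>\gamma$, let $f$ belong to the family, and suppose Assumption 1 holds. Then the intervals*
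$$Z_n\pm\Big(r_n\big(\widetilde V_n,\delta N^{-\beta}\big)+N^{-1/2-c}\Big)$$
*cover $\mu_n$ for all $n\in\mathcal W$ with probability at least $1-2\delta-o(1)$.*

Finally, the entropy is much better behaved than the worst concave score.

**Proposition 1.** *For the discrete entropy, the conclusion of Theorem 2 holds for all $\kappa>0$ and $\beta>0$. Under Assumption 1, so does that of Corollary 2.*

## 4 Proofs

Write $\ell:=\log N$. For a random variable $U$ and a deterministic $a\ge0$, we write $U\prec a$ if $\|U\|_{L^r}\le C_{r,\epsilon}N^\epsilon a$ for all $r\ge1$ and $\epsilon>0$. Constants may depend on $\kappa$ and $\beta$, but not on $f$, $q$ or any index.

This relation is preserved by sums, products, conditional expectations, and maxima of polynomially many terms. It implies that $|U|\le N^\epsilon a$ w.o.p. for every $\epsilon>0$. The converse holds provided that $U\prec N^Ca$ for some $C$. We use two standard facts.

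- **(F1)** A binomial or Poisson variable $Y$ with mean $\lambda$ satisfies $Y-\lambda\prec1+\sqrt\lambda$.
- **(F2)** Martingale differences $U_k\prec a_k$ satisfy $\sum_kU_k\prec(\sum_ka_k^2)^{1/2}$, by the inequalities of Burkholder and Minkowski.

### 4.1 Proof of Theorem 1

We reserve some classes, of vanishing total mass, to act as a *clock*. The score reads the time from their frequencies, and then reports one of $J$ orthogonal averages over the remaining *signal* classes.

A score on fewer classes extends to more classes by merging the extra ones into the first. Since $\gamma$ is continuous at $\kappa=1$ and constant afterwards, we may assume $\kappa<1$. Fix $\beta<\beta'<b<\gamma$, and set
$$J:=\lfloor N^b\rfloor,\qquad h:=\lfloor N/(J\ell^5)\rfloor,\qquad \eta:=h/N=N^{-b+o(1)}.$$
Let $\mathcal T$ consist of the times $n_j:=N-jh$ for $1\le j\le J$.

**The distributions.** For concave scores with $4/7<\kappa\le2/3$, let $\lambda:=N^b$. In all other cases, let $\lambda:=N/K$. In either case $\lambda\le N/K$.

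The *levels* are the numbers $\nu\in\{\lambda,\lambda/2,\lambda/4,\ldots\}$ with $\nu\ge\ell^4$. For each level, take $K':=\lfloor K/(4\ell)\rfloor$ clock classes, each of probability $\nu/N$. This uses at most $K/2$ classes, and their total mass $\pi$ satisfies
$$K'\lambda/N\le\pi\le1/(2\ell).$$

Take $2^d\in(K/4,K/2]$ signal classes and identify them with $\{\pm1\}^d$. Let $w_1,\ldots,w_J$ be distinct products of an odd number of coordinates, extended by zero to the other classes. There are enough of these because $b<\kappa$. Put $\tau:=\sqrt{2\beta'\ell/N}$. For $\sigma\in\{\pm1\}^J$, let $q_\sigma$ give the signal class $x$ probability
$$(1-\pi)2^{-d}\rho_\sigma(x),\qquad \rho_\sigma:=1+\tau\sum_j\sigma_jw_j .$$
Since $b<1/2$, we have $J\tau\to0$, so $q_\sigma$ is a distribution. Let $\mathcal Q$ be the set of all $q_\sigma$.

**Reading the clock.** Write $\bar p$ for the restriction of $p$ to the clock classes, and $\bar q=(q_k)$ for the common restriction of the $q_\sigma$. For $n=n_j$, let $G_j$ be the finite set of vectors $y/n$, where $y$ is a nonnegative integer vector indexed by the clock classes and satisfies

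- **(G1)** $|y_k-nq_k|\le\ell\sqrt{Nq_k}$ for every $k$;
- **(G2)** $|\sum_k(y_k-nq_k)|\le\ell\sqrt N$, when the sum runs over any one level;
- **(G3)** $|\sum_k(y_k-nq_k)^2-n\pi|\le N^{(\gamma-b)/2}\lambda\sqrt K$.

For independent Poisson counts with means $nq_k$, these conditions hold w.o.p., by Bernstein's inequality, (F1) and (F2). Multinomial counts are Poisson counts conditioned on an event of probability of order $n^{-1/2}$. Hence the clock part of $\hat q_{n_j}$ lies in $G_j$ w.o.p. By (G1), every $a\in G_j$ satisfies
$$\|a-\bar q\|_\infty\le R:=2\ell\sqrt\lambda/N.$$

Different times can be distinguished in two ways: the distance to $\bar q$ shrinks with $n$, and the frequencies lie on different lattices. Below, $\gtrsim$ hides factors $N^{o(1)}$.

**Lemma 1.** *Let $a\in G_i$ and $a'\in G_j$ with $i\ne j$.*

*(i) If $\gamma\le\kappa/2$, then $\|a-a'\|_1\gtrsim\eta K\sqrt\lambda/N$ and $\|a-a'\|_2^2/R\gtrsim\eta^2K\sqrt\lambda/N$.*

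*(ii) If $B:=K\min(1,\eta\lambda)\ge N^{1/2+c}$ for a fixed $c>0$, then $\|a-a'\|_1\gtrsim B/N$ and $\|a-a'\|_2^2/R\gtrsim B/(N\sqrt\lambda)$.*

*Proof.* Write $a=y/n$ and $a'=y'/n'$, where we may assume $n<n'$.

(i) By (G3), $\|a-\bar q\|_2^2$ equals $\pi/n$ up to relative error $O(\ell N^{(\gamma-b)/2}K^{-1/2})=o(\eta)$, and similarly for $a'$. Hence
$$\frac{\eta\pi}{2N}\le\|a-\bar q\|_2^2-\|a'-\bar q\|_2^2=\langle a-a',\,a+a'-2\bar q\rangle .$$
The right side is at most $2R\|a-a'\|_1$, and also at most $3\sqrt{\pi/N}\,\|a-a'\|_2$. Both claims follow from $\pi\gtrsim K\lambda/N$.

(ii) Let $\alpha:=1-n/n'\in[\eta,2\ell^{-5}]$. Choose the largest level $\nu$ with $\alpha\nu\le1/4$. One exists, because the smallest level is below $2\ell^4$. Either $\nu=\lambda$ or $\alpha\nu>1/8$, so $K'\alpha\nu\gtrsim B$. Summing over this level and using (G2),
$$\sum_k(y_k'-y_k)\ge K'\nu\,\frac{n'-n}{N}-2\ell\sqrt N\gtrsim B .$$
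By (G1), $\alpha y_k'\le2\alpha\nu\le1/2$ on this level. Whenever the integer $y_k'-y_k$ is positive, we therefore have
$$n(a_k'-a_k)=y_k'-y_k-\alpha y_k'\ge\tfrac12(y_k'-y_k)\ge\tfrac12 .$$
It follows that $n\|a-a'\|_1\gtrsim B$ and $n^2\|a-a'\|_2^2\gtrsim B$. ∎

Define the *separation* to be $\|a-a'\|_1$ for general scores, and $\|a-a'\|_2^2/R$ for concave scores. By Lemma 1 it is at least $N^{-1/2+s-o(1)}$, with $s$ as follows.

| Family | Range | Part | $s$ |
|---|---|---|---|
| all | $\kappa<1/2$ | (i) | $\kappa/2-b$ |
| all | $1/2<\kappa<1$ | (ii) | $\min(\kappa-1/2,\ 1/2-b)$ |
| concave | $\kappa\le4/7$ | (i) | $\kappa/2-2b$ |
| concave | $4/7<\kappa\le2/3$ | (ii) | $\kappa-1/2-b/2$ |
| concave | $2/3<\kappa<1$ | (ii) | $\min(3\kappa/2-1,\ \kappa/2-b)$ |

Part (ii) applies because $B=\min(K,\eta N)$ in the second and fifth rows, and $B=N^{\kappa+o(1)}$ in the fourth. In every row, $b<\gamma$ gives $s>0$.

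**The score.** In the general and concave cases respectively, let
$$\phi_j(p):=\frac1{\ell^2}\min_{a\in G_j}\|\bar p-a\|_1,\qquad \phi_j(p):=\frac{1}{2R\ell^2}\min_{a\in G_j}\Big(\|\bar p-a\|_2^2-\|\bar p-\bar q\|_2^2\Big).$$
The second expression is a minimum of affine functions with slopes at most $\ell^{-2}$ in absolute value. In both cases, $\phi_j$ is $\ell^{-2}$-Lipschitz for $\|\cdot\|_1$ and depends only on the clock classes. Therefore
$$f(p):=\min_{j\le J}\Big\{\tfrac12\langle w_j,p\rangle+\phi_j(p)\Big\}\tag{3}$$
is a score, and it is concave in the second case.

If $\bar p\in G_j$, then $\phi_i(p)-\phi_j(p)\ge N^{-1/2+s/2}$ for all $i\ne j$. By Hoeffding's inequality, w.o.p. $|\langle w_i,\hat q_{n_j}\rangle|\le\ell/\sqrt N$ for all $i$. Deleting one observation changes each term in (3) by $O(1/N)$. Thus, w.o.p., the index $j$ attains the minimum at $\hat q_{n_j}$ and at all its leave-one-out versions.

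Now $\sqrt{V_n^J}$ is a seminorm of the vector of leave-one-out values. At $n=n_j$, the linear term has jackknife variance equal to $1/(4n)$ times the sample variance of the $w_j(X_i)$, which is $1+O(1/\ell)$ w.o.p. The term $\phi_j$ has seminorm $O(\ell^{-2}n^{-1/2})$. This proves (b).

The difference between $f$ and the $j$th term of (3) is bounded by 2, and it vanishes at $\hat q_{n_j}$ w.o.p. Hence, under $q_\sigma$,
$$\mu_{n_j}=\mathbb E[\phi_j(\hat q_{n_j})]+\tfrac12(1-\pi)\tau\sigma_j+O(1/N).\tag{4}$$
The first term does not depend on $\sigma$.

**The signs cannot be recovered.** Since $\beta'>\beta$, equation (4) shows that on the event in (a), the midpoints of the intervals determine every $\sigma_j$. Under a uniform prior, maximum likelihood maximizes the probability of recovering $\sigma$. So it suffices to show that, uniformly in $\sigma$, with probability $1-o(1)$ some single sign flip strictly increases the likelihood.

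Condition on which observations fall in the signal classes. W.o.p. there are $(1-o(1))N$ of them, and the sums below run over these observations. Put $u_j:=\sigma_jw_j$ and $\rho^j:=\rho_\sigma-\tau u_j$. Flipping $\sigma_j$ changes the log-likelihood by
$$\sum_i\log\frac{\rho^j-\tau u_j}{\rho^j+\tau u_j}(X_i)=-2\tau\left(\sum_i\frac{u_j}{\rho^j}(X_i)+O(N\tau^2)\right).$$
The function $u_j(1/\rho^j-1)$ is $O(J\tau)$. Writing $\mathbb E_0$ for the uniform average on the cube, its mean under the density $\rho_\sigma$ is
$$\mathbb E_0[u_j(1-\rho^j)]+\tau\,\mathbb E_0[1/\rho^j-1]=O(J\tau^2),$$
since the first term vanishes by orthogonality. By Hoeffding's inequality, its sum over the sample is $O(J\ell^2)=o(\sqrt N)$ w.o.p. Hence, w.o.p., the flip increases the likelihood whenever the event
$$A_j:=\Big\{\sum_iu_j(X_i)\le-\sqrt N\Big\}$$
occurs.

The $u_j(X_i)$ are i.i.d. signs with mean $\tau$. The binomial moderate deviation estimate gives $\mathbb P(A_j)=e^{-(1+o(1))N\tau^2/2}=N^{-\beta'+o(1)}$.

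For $j\ne j'$, the function $w_jw_{j'}$ is a nonconstant product of an even number of coordinates, so $\operatorname{Cov}(u_j,u_{j'})=-\tau^2<0$. Replace the pairs $(u_j(X_i),u_{j'}(X_i))$ one at a time by independent signs with the same means. A nonincreasing function of a sign is affine with nonpositive slope, so no replacement decreases the probability of $A_j\cap A_{j'}$. Thus $\mathbb P(A_j\cap A_{j'})\le\mathbb P(A_j)\mathbb P(A_{j'})$.

By Chebyshev's inequality, the probability that no $A_j$ occurs is at most
$$\frac1{\sum_j\mathbb P(A_j)}=N^{\beta'-b+o(1)}\to0 .$$
This proves (a). ∎

### 4.2 Proof of Theorem 2

We may assume $\beta<1$. Call a quantity *negligible* if it is $\prec N^{-1/2-c}$ for some fixed $c>0$. Extend $f$ to $\mathbb R^K$ by $x\mapsto\sup_{p\in\Delta_K}\{f(p)-\frac12\|x-p\|_1\}$, which preserves the Lipschitz constant and concavity.

**Elementary bounds.** Let $N/4\le m<n\le2N$ and $h:=n-m$. Let $\check q$ be the empirical distribution of $X_{m+1},\ldots,X_n$. Then
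$$\hat q_n-\hat q_m=\frac hn(\check q-\hat q_m)=\frac hm(\check q-\hat q_n).$$
In particular $|Z_n-Z_m|\le h/n$, so intervals of length $N^{1-\beta}$ settle every case with $\gamma=1/2$. For $\kappa\le1$, (F1) gives $\|\hat q_m-q\|_1\prec\sqrt{K/N}$ and
$$Z_n-Z_m\prec\big(K+\sqrt{hK}\big)/N.\tag{5}$$

For concave $f$, we use supporting hyperplanes and exchangeability, as in [9]. Fix supergradients $g(p)$, which satisfy $\|g(p)\|_\infty\le1/2$. Then
$$\frac hm\langle g(\hat q_n),\check q-\hat q_n\rangle\le Z_n-Z_m\le\frac hn\langle g(\hat q_m),\check q-q\rangle+\frac hn\|\hat q_m-q\|_1 .$$
Both inner products are $\prec h^{-1/2}$ by Hoeffding's inequality [5]. For the left one, condition on $\hat q_n$ and use the version for sampling without replacement. Hence
$$Z_n-Z_m\prec\big(\sqrt h+h\sqrt{K/N}\big)/N.\tag{6}$$
The same bound holds for $D_n-D_m$, which settles the concave case with $2/3\le\kappa\le1$.

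There remain general scores with $\kappa<1/2$ and concave scores with $\kappa<2/3$. For these we will hold each class count at a fixed quantile as time varies. The next lemma shows that this has little effect on the score. Its proof adapts the idea of factoring a banded matrix with banded inverse into two shifted block-diagonal matrices [14].

**Lemma 2.** *Let $(U_k,U_k')$, $k\le K$, be independent pairs. Suppose that $U_k$ and $U_k'$ are Poisson with the same mean, at most $2N$, and that $U_k-U_k'\prec a_k$. If $H$ is 1-Lipschitz for $\|\cdot\|_1$, then $H(U)-H(U')\prec1+\|a\|_2$.*

*Proof.* Fix $\epsilon>0$ and put $d_k:=N^\epsilon a_k$. Truncate all variables at $N^2$, which w.o.p. changes nothing.

A joint law with equal marginals is a circulation, hence a nonnegative combination of directed cycles, each here of length at most $N^2+1$. Replace every cycle that contains a step longer than $d_k$ by loops at its vertices. This keeps the marginals, and changes the law of the pair by at most $(N^2+1)\mathbb P(|U_k-U_k'|>d_k)$ in total variation. For a w.o.p. statement, we may therefore assume $|U_k-U_k'|\le d_k$ surely. We condition on the coordinates with $d_k=0$.

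For each other $k$ and each $t\in2d_k\mathbb Z$, the events $\{U_k<t\le U_k'\}$ and $\{U_k'<t\le U_k\}$ have equal probability. For fixed $k$, all these events are disjoint. On either event of such a pair, draw $U_k''$ from the conditional law of $U_k'$ given the other event. If none occurs, put $U_k'':=U_k'$. Do this independently over $k$.

Then $U''$ has the same product law as $U$ and $U'$. Moreover, $U_k$ and $U_k''$ lie in a common block $[t,t+2d_k)$, while $U_k''$ and $U_k'$ lie in a common block $[t-d_k,t+d_k)$.

Apply McDiarmid's inequality conditionally on the labels of the first system of blocks. It shows that $H(U)$ and $H(U'')$ are w.o.p. within $\ell\|d\|_2$ of the same conditional mean. The second system gives the same conclusion for $H(U'')$ and $H(U')$. Since $\epsilon$ is arbitrary and $H(U)-H(U')\prec KN$, the lemma follows. ∎

We also need a uniform version of the classical Cornish–Fisher expansion. Let $\Phi$ be the standard normal distribution function, let $Q_\lambda(z)$ be the Poisson$(\lambda)$ quantile at $\Phi(z)$, and put
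$$P_\lambda(z):=\lambda+\sqrt\lambda\,z+(z^2-1)/6.$$

**Lemma 3.** *Fix $c>0$. Uniformly for $N^c\le\lambda\le2N$ and $|z|\le\ell$,*
$$|Q_\lambda(z)-P_\lambda(z)|\le\tfrac12+O(\ell^6/\sqrt\lambda).$$

*Proof.* Let $y=\lambda+w\sqrt\lambda$ be an integer with $|w|\le4\ell$. By Stirling's formula, its Poisson probability is
$$\frac{\Phi'(w)}{\sqrt\lambda}\left(1+\frac{w^3-3w}{6\sqrt\lambda}+O\Big(\frac{\ell^6}{\lambda}\Big)\right).\tag{7}$$
On the increasing branch, $P_\lambda^{-1}(y)=w-(w^2-1)/(6\sqrt\lambda)+O(\ell^3/\lambda)$. Put $F:=\Phi\circ P_\lambda^{-1}$. A change of variables and the midpoint rule show that $F(y+\frac12)-F(y-\frac12)$ also has the form (7).

Both laws put mass at most $e^{-7\ell^2}$ on $|w|>4\ell$, whereas their tails at points with $|w|\le2\ell$ exceed $e^{-3\ell^2}$. At such points, the tails therefore agree up to a factor $1+O(\ell^6/\lambda)$. The logarithm of the smaller normal tail has slope bounded away from zero. Hence $Q_\lambda$ jumps from $y$ to $y+1$ at $P_\lambda^{-1}(y+\frac12)+O(\ell^6/\lambda)$, which gives the claim. ∎

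**Poissonization.** Let the observations arrive at the times of an independent Poisson process of unit rate. The class counts $Y_k(s)$ at time $s$ are independent Poisson processes, with total $T_s$. Put
$$x(s):=\frac{Y(s)}s-q,\qquad H(x):=f\Big(q+x-\big(\textstyle\sum_kx_k\big)q\Big).$$
The function $H$ is 1-Lipschitz for $\|\cdot\|_1$, and concave if $f$ is.

From now on, times are integers in $[N/3,3N/2]$. We have $T_n-n\prec\sqrt N$ and, when $T_n>0$,
$$H(x(n))=f\Big(q+\frac{T_n}n(\hat q_{T_n}-q)\Big).$$
This differs from $Z_{T_n}$ by $\prec\sqrt K/N$. Moreover, $Z_{T_n}-Z_n$ is negligible, by (5) in the general case and by (6) in the concave case. Hence $Z_n-H(x(n))$ is negligible.

**Freezing the quantiles.** Put $\epsilon:=(\beta-\gamma)/3$, $\eta:=N^{-\gamma-\epsilon}$ and $\lambda_k:=Nq_k$. Call class $k$ *heavy* if $\lambda_k\ge1/\eta$, and *light* otherwise.

Fix a time $n$. For each heavy $k$, use independent extra randomness to choose a standard normal $\xi_k$ with $Y_k(n)=Q_{nq_k}(\xi_k)$. For $|s-n|\le\eta N$, let $Y_k^*(s):=Q_{sq_k}(\xi_k)$ if $k$ is heavy, and $Y_k^*(s):=Y_k(s)$ if $k$ is light. Put $x^*(s):=Y^*(s)/s-q$, so that $x^*(n)=x(n)$.

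For heavy $k$, both $Y_k^*(s)$ and $Y_k(s)$ differ from $Y_k(n)+(s-n)q_k$ by $\prec\sqrt{\eta\lambda_k}$, by Lemma 3 and (F1). Lemma 2 then gives $H(x(s))-H(x^*(s))\prec\sqrt{\eta/N}$. Consequently,
$$Z_s-H(x^*(s))\quad\text{is negligible.}\tag{8}$$
For light $k$, (F1) gives $x_k^*(s)-x_k(n)\prec1/N$. For heavy $k$, Lemma 3 gives
$$x_k^*(s)=\sqrt{\frac{q_k}s}\,\xi_k+\frac{\xi_k^2-1}{6s}+\frac{e_k(s)}s,\qquad e_k(s):=(Q_{sq_k}-P_{sq_k})(\xi_k)\prec1.\tag{9}$$
Since $\sum_k\sqrt{\lambda_k}\le\sqrt{NK}$, it follows that
$$\|x^*(s)-x(n)\|_1\prec\big(K+\eta\sqrt{NK}\big)/N.$$
For general scores with $\kappa<1/2$, this is negligible. By (8), so are $Z_s-Z_n$ and $D_s-D_n$. Intervals of length $\eta N$ therefore settle that case.

**Approximate concavity in time.** Now let $f$ be concave and $\kappa<2/3$, so that $\gamma=\max(\kappa/4,2\kappa-1)$. Take $s_0<n<s_1$ with $s_1-s_0\le\eta N$, and write $n=as_0+(1-a)s_1$. Set
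$$W:=ax^*(s_0)+(1-a)x^*(s_1)-x(n).$$
We claim that
$$NW_k\prec1+\eta^2\sqrt{\lambda_k},\qquad N\,\mathbb E[W_k\mid Y(n)]\prec\sqrt\eta+\eta^2\sqrt{\lambda_k}.\tag{10}$$

For light $k$, the first bound was noted above. The conditional means of $x_k(s_0)$ and $x_k(s_1)$ are $x_k(n)$ and $(n/s_1)x_k(n)$. This gives $N\mathbb E[W_k\mid Y(n)]\prec\eta(1+\sqrt{\lambda_k})\le2\sqrt\eta$.

For heavy $k$, the first two terms of (9) are smooth in $s$, and contribute $\prec\eta^2\sqrt{\lambda_k}$ to $NW_k$. It remains to bound $\mathbb E[e_k(s)\mid Y(n)]$ for $s\in\{s_0,n,s_1\}$. Put $\zeta:=\eta+\ell^6/\sqrt{\lambda_k}\le2\ell^6\sqrt\eta$.

W.o.p., $|Y_k(n)-nq_k|\le\frac12\ell\sqrt{nq_k}$. Given such a value, Lemma 3 shows that $\xi_k$ is a normal variable conditioned on a subinterval of $[-\ell,\ell]$ of length $(1+O(\zeta))/\sqrt{nq_k}$. On this subinterval, the normal density is constant up to a factor $1+O(\zeta)$, and $P_{sq_k}'=(1+O(\zeta))\sqrt{nq_k}$. So the conditional law of $P_{sq_k}(\xi_k)$ is within $O(\zeta)$, in total variation, of the uniform law on an interval of length one.

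Under that uniform law, the error of rounding to the nearest integer has mean zero. By Lemma 3, $e_k(s)$ is bounded by one, and equals this rounding error unless $P_{sq_k}(\xi_k)$ is within $O(\zeta)$ of a half-integer. Its conditional mean is therefore $O(\zeta)$, which proves (10).

Let $g$ be a supergradient of $H$ at $x(n)$, chosen as a function of $Y(n)$, so that $\|g\|_\infty\le1$. The $W_k$ are independent given $Y(n)$. By concavity, (10) and (F2),
$$aH(x^*(s_0))+(1-a)H(x^*(s_1))-H(x(n))\le\langle g,W\rangle\prec\frac{K\sqrt\eta+\eta^2\sqrt{NK}+\sqrt K}{N}.$$
The first term on the right is negligible because $\gamma\ge2\kappa-1$, the second because $\gamma\ge\kappa/4$, and the third because $\kappa<1$.

By (8), there is $\theta=N^{-1/2-c}$, with $c>0$, such that
$$a\psi_{s_0}+(1-a)\psi_{s_1}\le\psi_n+\theta\quad\text{for all such triples.}\tag{11}$$
This holds w.o.p. for $\psi=Z$ and, on taking expectations, for $\psi=\mu$.

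**The partition.** Let $h:=\lfloor\eta N/3\rfloor$ and $t_i:=\lfloor N/2\rfloor+ih$, and write $\partial_i\psi:=\psi_{t_{i+1}}-\psi_{t_i}$. We cover $\mathcal W$ by $O(1/\eta)$ consecutive cells $[t_i,t_{i+1})$.

By (11), on $[t_{i-1},t_{i+2}]$ the sequence $\psi$ is within $\theta$ of its least concave majorant. For $t_i\le m<n\le t_{i+1}$ and $u:=(n-m)/h$, monotonicity of the slopes of the majorant gives
$$u\,\partial_{i+1}\psi-2\theta\le\psi_n-\psi_m\le u\,\partial_{i-1}\psi+2\theta .$$
By (1), w.o.p. $|\partial_jZ-\partial_j\mu|\le\ell/\sqrt N$ for all relevant $j$. Subtracting the bounds for $Z$ and $\mu$, we obtain
$$|D_n-D_m|\le u\,\omega_i+4\theta,\qquad\omega_i:=\partial_{i-1}\mu-\partial_{i+1}\mu+\ell/\sqrt N>0 .$$
Divide cell $i$ into $\lceil N^{1/2+\epsilon}\omega_i\rceil$ equal pieces. On each piece, $D$ oscillates by at most $N^{-1/2-\epsilon}+4\theta$.

The differences $\partial_{i-1}\mu-\partial_{i+1}\mu$ telescope to four terms, each bounded by (6). Hence the total number of pieces is at most
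$$N^{\epsilon+o(1)}\big(1/\eta+\eta\sqrt K\big)\le N^{\gamma+2\epsilon+o(1)}\le N^\beta .$$
This completes the proof. ∎

### 4.3 Proof of Proposition 1

Take $m<n$ in $\mathcal W$ and put $h:=n-m$. Let $A_k$ count class $k$ among the first $m$ observations, and $B_k$ among the next $h$. With $\varphi(y):=y\log y$, define
$$G:=\sum_k\big(\varphi(A_k+B_k)-\varphi(A_k)\big),\qquad\text{so that}\qquad nD_n-mD_m=\mathbb E[G]-G.$$
Let $\chi(y):=\varphi(y+1)-\varphi(y)$. Then $0\le\chi(y+1)-\chi(y)\le2/(y+1)$, so Cauchy–Schwarz gives $(\chi(a+b)-\chi(a))^2\le8b/(a+1)$ for integers $a,b\ge0$.

Let $G^{(i)}$ be obtained by resampling $X_i$. For $i\le m$, moving $X_i$ from class $k$ to class $k'$ gives
$$(G-G^{(i)})^2\le16\left(\frac{B_k}{A_k}+\frac{B_{k'}}{A_{k'}+1}\right).$$
For $i>m$, the change is $O(\ell)$. A Chernoff bound gives $\max_k mq_k/(A_k+1)\prec1$. Therefore
$$V:=\sum_i\mathbb E\big[(G-G^{(i)})^2\mid X_1,\ldots,X_n\big]\le16h+16\sum_k\frac{mq_kB_k}{A_k+1}+O(h\ell^2)\prec h .$$
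By Theorem 2 of [3], $\|G-\mathbb E[G]\|_{L^r}\le C\sqrt r\,\|\sqrt V\|_{L^r}$ for $r\ge2$, so $G-\mathbb E[G]\prec\sqrt h$. The entropy has bounded differences $O(\ell/N)$, so $D_m\prec N^{-1/2}$. Hence $D_n-D_m\prec\sqrt h/N$, and intervals of length $N^{1-\beta}$ give the required partition. The argument for Corollary 2 then applies unchanged. ∎

## 5 Conclusion

We determined how far the union bound in Hoeffding and jackknife races can be reduced for Lipschitz plug-in scores on polynomially many classes. Over the last half of the race, the factor $N$ can be replaced by $N^{\gamma+o(1)}$, and no interval procedure does better in the worst case. Concavity can lower the exponent but never makes it vanish, whereas for the discrete entropy it is zero. For general scores we have not treated the critical case $\kappa=1/2$, and the shape of the transition near $N=K^2$ remains open.
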